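# Encrypted Thresholds Stay Hard to Learn Privately When Approximate Distances Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encrypted threshold functions can be learned efficiently, but not efficiently with differential privacy. The known proofs of this fact use encryption under which a pair of ciphertexts reveals only the order of its plaintexts. Bun, Cohen and Desai suggested that revealing even an approximate distance makes private learning easy. We ask how precisely distances can be revealed before this happens.

For $d$-bit plaintexts, we show that private learning is hard under every secure scheme that rounds distances on a scale of relative spacing $\omega(\log d/d)$. This includes the floor-log distance. The bound is tight up to a logarithmic factor: at relative spacing $o(1/d)$ there is an unconditionally secure scheme, with short ciphertexts and slightly superpolynomial encryption time, under which private learning is easy. For floating-point rounding we locate the threshold exactly, and it lies much further out. Security forces hardness with $O(\log d)$ significant bits, and does not with $\omega(\log d)$.

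## 1 Introduction

The private PAC model [KLNRS11] asks for an accurate classifier that satisfies differential privacy [DMNS06] with respect to its training sample. When computation is free, a class is privately learnable exactly when it is online learnable [ABLMM22]. For polynomial-time learners, both directions fail under cryptographic assumptions [Bun20, BCD24].

The lower bounds against private learners come from thresholds over $[N]=\{1,\dots,2^d\}$ whose examples are encrypted. Bun and Zhandry [BZ16] proved hardness when ciphertexts reveal only order. Bun, Cohen and Desai [BCD24] made the class online learnable by revealing more. Their leakage function $\mathsf{tfld}$ compares the floor-log lengths of the two gaps in a triple of plaintexts.

It would be simpler to reveal the floor-log distance $\mathsf{fld}$ of each pair. The authors of [BCD24] set this option aside as too informative for a lower bound (their Section 1.1). They also remark that a multiplicative approximation of the distance permits efficient private learning (their Section 3.1). Neither remark is proved there, and their theorems depend on neither. This leaves a quantitative question.

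**Question 1.1.** How precisely can an encryption scheme reveal distances while its security still rules out efficient private learning?

We model precision by a *ruler*, which is a set of *marks* $T\subseteq\{1,\dots,N-1\}$ containing $1$. Its leakage function is
$$\mathsf{dist}_T(x,y)=\operatorname{sgn}(x-y)\cdot|\{t\in T:t\le|x-y|\}|.$$
Thus a pair of ciphertexts reveals the order, together with the distance rounded down to a mark. We consider two kinds of ruler.

- For an integer $k\ge1$, a ruler is *$k$-spaced* if $t'\ge(1+1/k)t$ for all marks $t<t'$.
- The *floating-point ruler* $\mathsf{FP}_b$ consists of the integers $u2^e<N$ with $1\le u<2^b$ and $e\ge0$. It determines distances within a factor $1+2^{1-b}$.

The ruler $\{1\}$ gives order-revealing encryption, and $\mathsf{FP}_1$ gives $\mathsf{fld}$.

**Theorem 1.2 (Informal).** Let $T$ be $k$-spaced with $k=o(d/\log d)$, or let $T=\mathsf{FP}_b$ with $b=O(\log d)$. Under every secure scheme with leakage $\mathsf{dist}_T$, encrypted thresholds have no polynomial-time private PAC learner.

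This refutes both remarks above. Hardness survives even a $(1+d^{-c})$-approximation of the distance, for any constant $c$. Since order and $\mathsf{tfld}$ are determined by pairwise values of $\mathsf{fld}$, the proof also covers the leakage functions of [BZ16] and [BCD24].

Our second result shows that the bound on $k$ is nearly optimal and the bound on $b$ is optimal.

**Theorem 1.3 (Informal).** For every polynomially bounded $k=\omega(d)$, there is a $k$-spaced ruler with a statistically secure scheme under which encrypted thresholds are privately learnable in polynomial time. For $b=\omega(\log d)$, any secure scheme for $\mathsf{FP}_b$ can be modified, preserving security, to admit such a learner.

The schemes in Theorem 1.3 have polynomial-length ciphertexts and polynomial-time leakage evaluation. They fall short of the definition in [BCD24] in two ways. First, the key holder needs slightly superpolynomial time. Second, correctness and learning are guaranteed only for honestly generated ciphertexts, under all but a negligible fraction of keys. Theorem 1.2 holds both in this model and in that of [BCD24].

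Together, the theorems show that accuracy alone does not determine hardness. Floating-point rounding with relative error $d^{-100}$ forces hardness, while a much cruder ruler with $k=\lceil d\log d\rceil$ does not.

There is also a consequence for cryptography. Zhandry and Zhang [ZZ18] ruled out statistically secure order-revealing encryption with short ciphertexts on large domains. We extend this impossibility to every ruler in Theorem 1.2, and Theorem 1.3 shows where it ends. The leaky schemes of [CLWW16, CLOZ16] are of a different kind, since their leakage depends on positions in a fixed binary tree rather than on differences.

### 1.1 Techniques

Let $p(x)$ be the probability that a learned hypothesis accepts an encryption of $x$. As in [BZ16, KMUW18], a challenge with two test ciphertexts measures the second moment $\mathbb E[p(x)p(y)]$. Consider an interval on which the leakage to each training point is constant. There, security forces this moment to depend only on $\mathsf{dist}_T(x,y)$. It is therefore close to a positive definite step function of $x-y$.

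Our main technical step shows that such a function has only negligible jumps at large distances. A jump at distance $t$ is a correlation between very narrow features of $p$ lying $t$ apart. So $p$ must fluctuate at every smaller scale, which requires further jumps at those scales. For a $k$-spaced ruler, the jumps must double every $O(k)$ octaves as the distance decreases. Since all jumps are bounded, those at large distances are negligible. For floating-point rulers, the growth comes from divisibility: jumps in separate ranges act on separate tensor factors, so their effects add.

It follows that a hypothesis can change appreciably only near a point $m_i\pm t$, where $m_i$ is a training plaintext and $t$ is a mark. This identifies a training example, in the spirit of the tracing attacks of [DNRRV09].

For Theorem 1.3 we reverse the argument. With enough randomly placed marks, there is an almost positive definite step function all of whose jumps are noticeable. We encrypt by evaluating a Gaussian process with that covariance. A centered Gaussian law is determined by its covariance, so the ciphertexts reveal only the leakage. Thresholds become halfspaces with a large margin, which can be learned privately.

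## 2 Preliminaries

Throughout, $N=2^d$, the security parameter is polynomially related to $d$, and $d$ is sufficiently large. Logarithms are binary, and $\mathsf{negl}$ denotes a function that is $d^{-\omega(1)}$.

A learner is *$(\alpha,\beta)$-accurate* if, given $n$ independent labeled examples, it outputs a hypothesis of error at most $\alpha$ with probability at least $1-\beta$. Hypotheses are circuits, possibly randomized. A learner $\mathcal L$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal L(S)\in E]\le e^\varepsilon\Pr[\mathcal L(S')\in E]+\delta$$
for every event $E$ and all samples $S,S'$ that differ in one example. We use two known learners.

**Theorem 2.1 ([KLNRS11]).** Every finite class $\mathcal H$ has a $(1,0)$-private, $(1/4,1/4)$-accurate learner using $O(\log|\mathcal H|)$ examples. The learner need not be efficient.

**Theorem 2.2 ([NUZ20]).** Halfspaces with margin $\mu$ on the unit ball of $\mathbb R^R$ have an $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate learner. It uses $\tilde O(1/(\alpha\varepsilon\mu^2))$ examples and time $\mathrm{poly}(R,1/\mu,1/\alpha,1/\varepsilon,\log(1/(\beta\delta)))$.

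## 3 Concept Class and its Learnability

### 3.1 Function Revealing Encryption

A *scheme for $T$* consists of four algorithms. The algorithm $\mathsf{Gen}$ outputs a key $(\mathsf{sk},\mathsf{params})$. The algorithms $\mathsf{Enc}$ and $\mathsf{Dec}$ use $\mathsf{sk}$ to encrypt and decrypt elements of $[N]$. The polynomial-time algorithm $\mathsf{Eval}(\mathsf{params},c,c')$ computes $\mathsf{dist}_T$ of the underlying plaintexts. Ciphertexts and public parameters have $\mathrm{poly}(d)$ bits.

A key is *good* if $\mathsf{Dec}$ and $\mathsf{Eval}$ are correct on all possible outputs of $\mathsf{Enc}$. We require a good key with probability $1-\mathsf{negl}$. Unless stated otherwise, we do not bound the running times of $\mathsf{Gen}$, $\mathsf{Enc}$ and $\mathsf{Dec}$.

**Definition 3.1.** Two plaintext sequences $(m_i)$ and $(m_i')$ *match* if $\mathsf{dist}_T(m_i,m_j)=\mathsf{dist}_T(m'_i,m'_j)$ for all $i,j$. A scheme is *secure* if polynomial-size circuits, given $\mathsf{params}$, have negligible advantage in distinguishing encryptions of matching sequences of polynomial length. It is *statistically secure* if this holds for unbounded distinguishers.

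The class $\mathsf{LEncThr}$ of [BCD24] has a concept for each key and each threshold $x^*\in[N]$. An example $(c,\mathsf{params}')$ is positive when $\mathsf{params}'=\mathsf{params}$ and $c$ decrypts to a value below $x^*$.

We require private learners to be accurate for every good key, every threshold, and every distribution on honest examples under that key. The definition in [BCD24] also requires accuracy on malformed examples, so our lower bounds apply to it as well.

### 3.2 A Sufficient Condition for Hardness

A *$T$-step function* is an even function $\kappa:\mathbb Z\to[0,1]$ whose jumps
$$J_t=\kappa(t-1)-\kappa(t)\qquad(t\ge1)$$
vanish for $t\notin T$. It is *$(L,\nu)$-positive* if
$$\sum_{x,y}f(x)\overline{f(y)}\,\kappa(x-y)\ge-\nu\|f\|_1^2$$
for every $f:\mathbb Z\to\mathbb C$ supported on $L$ consecutive integers.

**Definition 3.2.** A family of rulers with $|T|\le\mathrm{poly}(d)$ is *rigid* if for every negligible $\nu$ there is a negligible $\nu'$ with the following property. For every $L$, every $(L,\nu)$-positive $T$-step function satisfies $|J_t|\le\nu'$ whenever $\sqrt N\le t\le L/2$.

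## 4 Hardness of Privately PAC Learning $\mathsf{LEncThr}$

**Theorem 4.1.** Let $T$ be rigid, and fix a secure scheme for $T$. No $\mathrm{poly}(d)$-time learner for $\mathsf{LEncThr}$ using $n$ examples is both $(1/4,1/4)$-accurate and $(\varepsilon,\delta)$-private with $\varepsilon=O(\log d)$ and $\delta\le1/(2n)$. If the scheme is statistically secure, the same holds for unbounded learners with $n\le\mathrm{poly}(d)$.

We first show that the hypothesis is flat wherever its leakage to the sample is constant. We then use the location of its largest drop to violate privacy. The proof never calls $\mathsf{Eval}$.

Suppose $\mathcal L$ is such a learner. Let $B$ be the least power of two that is at least $64ne^\varepsilon|T|$, so $B\le\mathrm{poly}(d)$. Divide $[N]$ into consecutive blocks $A_1,\dots,A_B$ of length $v=N/B$. For each $r<B$, fix an interval $I_r$ of four consecutive blocks that contains $A_r\cup A_{r+1}$.

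Say that $m$ *cuts* $r$ if $\mathsf{dist}_T(\cdot,m)$ is not constant on $I_r$. This requires $x+1-m\in T$ or $m-x\in T$ for some $x\in I_r$. Hence, for uniform $m$,
$$\Pr[m\text{ cuts }r]\le8|T|/B.\tag{1}$$

Given $\mathbf m=(m_1,\dots,m_n)$, generate a key, encrypt the $m_i$, label them by the threshold $N/2+1$, and run $\mathcal L$ to obtain $h$. For a fixed key and hypothesis, put
$$p(x)=\Pr[h(\mathsf{Enc}(\mathsf{sk},x),\mathsf{params})=1],$$
and let $p_r$ be the average of $p$ over $A_r$.

**Lemma 4.2.** Uniformly over all $\mathbf m$ and $r$ such that no $m_i$ cuts $r$, we have $\mathbb E[(p_r-p_{r+1})^2]\le\mathsf{negl}$.

*Proof.* Let $K(x,y)=\mathbb E[p(x)p(y)]$. This is a positive semidefinite kernel with values in $[0,1]$.

Consider a distinguisher that receives encryptions of $(\mathbf m,x,y)$, trains $h$ on the first $n$, and accepts if $h$ accepts both of the last two. It accepts with probability $K(x,y)$. By security, there is a negligible $\nu$ such that $|K(x,y)-K(x',y')|\le\nu$ whenever $(\mathbf m,x,y)$ matches $(\mathbf m,x',y')$. The bound is uniform, because the worst pair of sequences can be hardwired into the distinguisher.

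For $x,y,x',y'\in I_r$, these sequences match as soon as $\mathsf{dist}_T(x,y)=\mathsf{dist}_T(x',y')$. Let $x_0=\min I_r$. For $0\le s<4v$, set $\kappa(s)=K(x_0+s',x_0)$, where $s'$ is the largest element of $T\cup\{0\}$ not exceeding $s$. Extend $\kappa$ evenly, with no further jumps. Then $|K(x,y)-\kappa(x-y)|\le\nu$ on $I_r\times I_r$, so $\kappa$ is a $(4v,\nu)$-positive $T$-step function. Rigidity gives
$$|\kappa(s)-\kappa(2v)|\le|T|\nu'\qquad(\sqrt N\le s\le2v).$$

Take $f=(\mathbf 1_{A_r}-\mathbf 1_{A_{r+1}})/v$, which has sum $0$ and $\|f\|_1=2$. The pairs with $|x-y|<\sqrt N$ have total weight $\sum|f(x)f(y)|\le6\sqrt N/v$. Therefore
$$\mathbb E[(p_r-p_{r+1})^2]=\sum_{x,y}f(x)f(y)\big(K(x,y)-\kappa(2v)\big)\le4\nu+4|T|\nu'+6B/\sqrt N.\qquad\square$$

*Proof of Theorem 4.1.* Choose the $m_i$ independently and uniformly. Let $r^*$ be the first index maximizing $p_r-p_{r+1}$. It is a function of the key and $h$ alone.

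With probability at least $3/4-\mathsf{negl}$, the key is good and $h$ has error at most $1/4$. In that case, the average of $p$ on the left half of $[N]$ exceeds its average on the right half by at least $1/2$. Hence $p_{r^*}-p_{r^*+1}\ge1/(2B)$.

By Lemma 4.2, Markov's inequality and a union bound over $r$, the probability of such a drop at an uncut index is negligible. Thus
$$\sum_{i=1}^n\Pr[m_i\text{ cuts }r^*]\ge3/4-\mathsf{negl}.$$

Now replace the $i$th training example with a fresh one. The resulting $r^*$ is independent of $m_i$, so (1) applies. Using privacy for each fixed key and pair of samples, and then averaging, we obtain
$$\Pr[m_i\text{ cuts }r^*]\le8e^\varepsilon|T|/B+\delta\le5/(8n)$$
in the original experiment. Summing over $i$ gives a contradiction. $\square$

## 5 Identifying Rigid Rulers

Fix a negligible $\nu>0$ and an $(L,\nu)$-positive $T$-step function $\kappa$. We may assume $L\ge2\sqrt N$. The negligible terms in this section depend only on $\nu$ and the family of rulers.

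Since $\nu$ may be only slightly smaller than every inverse polynomial, our test functions must have small $\ell_1$ norm. We build them from translates of a single probe. For a power of two $w$, let $\psi_w$ equal $1/w$ on $[0,w)$, equal $-1/w$ on $[2w,3w)$, and vanish elsewhere. Define
$$g_w(s)=\sum_{x-y=s}\psi_w(x)\psi_w(y),\qquad G_w(u)=\sum_{s<u}g_w(s),\qquad\rho_w(\tau)=\sum_sg_w(s)\kappa(\tau+s).$$

**Lemma 5.1.**

(a) $G_w(0)=-1/w$ and $G_w(\pm w)=\pm1$. Also $|G_w(u)|\le(2|u|+1)/w$, and $G_w(u)=0$ for $|u|\ge3w$. Summing over all powers of two, $\sum_w|G_w(u)|\le14$.

(b) The function $\rho_w$ is even, and
$$\rho_w(0)=2\sum_tJ_tG_w(t),\qquad\rho_w(\tau)=\sum_tJ_tG_w(t-\tau)\quad(\tau\ge3w).$$

(c) If $z$ is supported on $L-3w$ consecutive integers, then
$$\sum_{x,y}z(x)\overline{z(y)}\rho_w(x-y)\ge-4\nu\|z\|_1^2.$$

*Proof.* Let $\Lambda(s)=\max(w-|s|,0)/w^2$, which has sum $1$. Then
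$$g_w(s)=2\Lambda(s)-\Lambda(s-2w)-\Lambda(s+2w).$$
So $g_w$ is even, has sum zero, is bounded by $2/w$, and is supported on $|s|<3w$. This gives the pointwise claims in (a). Summing $(2|u|+1)/w$ over $w>|u|/3$ gives at most $12+2$.

For (b), write $\kappa(x)$ as a constant plus $\sum_tJ_t\mathbf 1[|x|<t]$. Since $G_w(1-u)=-G_w(u)$, we get $\rho_w(\tau)=\sum_tJ_t\big(G_w(t-\tau)+G_w(t+\tau)\big)$.

For (c), apply positivity to the convolution $z*\psi_w$, whose $\ell_1$ norm is at most $2\|z\|_1$. $\square$

### 5.1 Results with Spaced Rulers

**Lemma 5.2.** Every family of $k$-spaced rulers with $k=o(d/\log d)$ is rigid.

*Proof.* An interval $[y,2y)$ contains at most $k$ marks, so $|T|\le kd$. Set
$$\Delta=\max(10^6k,\lceil\log^2d\rceil),\qquad W_j=2^{j\Delta}.$$
Let $T_j$ be the set of marks in $[W_j,W_{j+1})$ that are at most $L/2$, and let $\sigma_j^2=\sum_{t\in T_j}J_t^2$. Since $|T_j|\le k\Delta$, we have $\sigma_j\le\sqrt{k\Delta}$ and $\sum_{t\in T_j}|J_t|\le\sqrt{k\Delta}\,\sigma_j$.

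We claim that for $j\ge3$,
$$\sigma_j\le\tfrac12\max(\sigma_{j-1},\sigma_{j-2},\sigma_{j-3})+\mathsf{negl}.\tag{2}$$
Induction then gives $\sigma_j\le\sqrt{k\Delta}\,2^{-\lfloor j/3\rfloor}+\mathsf{negl}$. Marks in $[\sqrt N,L/2]$ have $j\ge\lfloor d/(2\Delta)\rfloor=\omega(\log d)$, so the claim proves the lemma.

To prove (2), assume $\sigma_j>0$. We use the following consequence of spacing.

$(*)$ If one of two distinct marks is at least $W_j/(2k)$, then they differ by at least $W_j/(4k^2)>8W_{j-1}$.

Let $w$ be any of the $\Delta$ powers of two in $[W_{j-2},W_{j-1})$. By $(*)$ and Lemma 5.1, $\rho_w(t-w)=J_t$ for each $t\in T_j$. Apply Lemma 5.1(c) with $z(w)=\sigma_j$, with $z(t)=-J_t$ for $t\in T_j$, and with $z=0$ elsewhere. Since $\|z\|_1\le2\sqrt{k\Delta}\,\sigma_j$, this gives
$$\sigma_j^3\le\sigma_j^2\rho_w(0)+\sum_{\substack{t,t'\in T_j\\t>t'}}J_tJ_{t'}\rho_w(t-t')+8\nu k\Delta\sigma_j^2.\tag{3}$$
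We bound the first two terms on the right after summing over these $w$.

*The diagonal term.* Marks $t\ge W_j$ contribute nothing to $\rho_w(0)$. Marks $t<W_{j-3}$ have $|G_w(t)|\le3\cdot2^{-\Delta}$, so their total contribution is negligible. For the remaining marks, Lemma 5.1(a) gives
$$\sum_w|\rho_w(0)|\le28\sqrt{k\Delta}\,(\sigma_{j-1}+\sigma_{j-2}+\sigma_{j-3})+\mathsf{negl}.$$

*The cross terms.* We have $t-t'\ge W_j/k$. By $(*)$, at most one mark $s=s(t,t')$ lies within $3W_{j-1}$ of $t-t'$. If there is none, then $\rho_w(t-t')=0$ for all the $w$ under consideration. Otherwise $W_{j-1}\le s<t$, so $s\in T_{j-1}\cup T_j$, and $\sum_w|\rho_w(t-t')|\le14|J_s|$.

For fixed $t$, the map $t'\mapsto s(t,t')$ is injective, again by $(*)$. Applying Cauchy–Schwarz in $t'$ therefore gives
$$\sum_w\sum_{t>t'}|J_tJ_{t'}\rho_w(t-t')|\le14\sum_{t\in T_j}|J_t|\,\sigma_j(\sigma_j+\sigma_{j-1})\le14\sqrt{k\Delta}\,\sigma_j^2(\sigma_j+\sigma_{j-1}).$$

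Sum (3) over $w$ and divide by $\Delta\sigma_j^2$. The result is
$$\sigma_j\le\sqrt{k/\Delta}\,(14\sigma_j+42\sigma_{j-1}+28\sigma_{j-2}+28\sigma_{j-3})+\mathsf{negl}.$$
Since $\sqrt{k/\Delta}\le10^{-3}$, this implies (2). $\square$

### 5.2 Results with Floating-Point Rulers

**Lemma 5.3.** If $b=O(\log d)$, then $\mathsf{FP}_b$ is rigid.

*Proof.* We have $|T|\le d2^b=\mathrm{poly}(d)$. Set
$$\Delta=\min\big(\lfloor\log^2d\rfloor,\lfloor\tfrac1{10}\log(1/\nu)\rfloor\big),\qquad D=2^\Delta,\qquad W_j=D^j.$$
Both $1/D$ and $D^5\nu$ are negligible, and $\Delta\ge b+3$. We use the following divisibility property.

$(**)$ For $i\ge1$, every mark that is at least $W_i/2$ is a multiple of $W_i/2^b$.

Let $S(\tau)=\operatorname{sgn}(\tau)J_{|\tau|}$, with $S(0)=0$. For a finite set $P\subset\mathbb Z$, let $S_P$ be the matrix $(S(x-y))_{x,y\in P}$. It is real and skew-symmetric, so its operator norm is the top eigenvalue of the Hermitian matrix $\mathrm iS_P$. Put
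$$P_j=\{0,W_j,\dots,(3D-1)W_j\},\qquad\lambda_j=\|S_{P_j}\|\le2|T|.$$
In the next three steps, fix $j$ with $N^{1/8}\le W_j\le N^{1/4}$, and let $w=W_{j+1}$.

**Step 1.** *If $P\subset W_{j+2}\mathbb Z\cap[0,L/2]$ and $|P|\le(3D)^5$, then $\|S_P\|\le\rho_w(0)+\mathsf{negl}$.*

Let $\tau$ be a positive multiple of $W_{j+2}$. By $(**)$, no mark other than $\tau$ itself lies within $4w$ of $\tau$. So $\rho_w(\tau)=-J_\tau/w$ and $\rho_w(\tau\mp w)=\pm J_\tau$. By evenness,
$$\rho_w(\tau-w)-\rho_w(\tau+w)=2S(\tau)\qquad\text{for all }\tau\in W_{j+2}\mathbb Z.$$

Choose a unit vector $u\in\mathbb C^P$ with $\sum_{x,y}u_x\overline{u_y}\,\mathrm iS(x-y)=\|S_P\|$. Apply Lemma 5.1(c) with $z(x)=u_x$ and $z(x+w)=\mathrm iu_x$ for $x\in P$. This gives
$$-16\nu|P|\le\sum_{x,y\in P}u_x\overline{u_y}\big(2\rho_w(x-y)-2\mathrm iS(x-y)\big)\le2\rho_w(0)+\frac{2|P|}w-2\|S_P\|.$$
Both $\nu|P|$ and $|P|/w$ are negligible.

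**Step 2.** *We have $\rho_w(0)\le\sqrt6\,\lambda_j+\mathsf{negl}$.*

Recall that $\rho_w(0)=2\sum_tJ_tG_w(t)$. A mark not divisible by $W_j$ is less than $2^bW_j$, and so has $|G_w(t)|\le3\cdot2^b/D$. Such marks contribute a negligible amount.

For $x\in W_j\mathbb Z$, let $\varphi(x)=W_j\psi_w(x)$ and $\Phi(x)=\sum_{y<x}\varphi(y)+\varphi(x)/2$, where $y$ ranges over the same lattice. Both functions vanish outside $P_j$, with $\|\varphi\|_2^2=2/D$ and $\|\Phi\|_2^2\le3D$. On the lattice, define
$$H(\tau)=\sum_y\Phi(y+\tau)\varphi(y).$$
This function is odd, since $H(\tau)+H(-\tau)=(\sum_y\varphi(y))^2=0$.

The probe $\psi_w$ is constant on each cell $[x,x+W_j)$ of the lattice. Grouping the sum that defines $G_w(\tau)$ by cells gives, for lattice points $\tau$,
$$G_w(\tau)=H(\tau)-\frac1{2W_j}\sum_y\varphi(y+\tau)\varphi(y).$$
The last term is at most $1/w$ in absolute value. So, up to a negligible error, $\rho_w(0)$ equals
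$$\sum_{\tau\in W_j\mathbb Z}S(\tau)H(\tau)=\Phi^{\mathsf T}S_{P_j}\varphi\le\sqrt6\,\lambda_j.$$

**Step 3.** *For the sumset $P=P_{j+2}+P_{j+4}+\dots+P_{j+10}$, we have $\|S_P\|=\lambda_{j+2}+\lambda_{j+4}+\dots+\lambda_{j+10}$.*

Take two distinct tuples of summands, with sums $x$ and $y$. Let $i$ be the highest index at which they differ. Then $x-y=\tau+e$, where $\tau$ is a nonzero multiple of $W_i$ and the lower indices contribute
$$|e|<4W_{i-1}\le W_i/2^{b+1}.$$
In particular $|x-y|>W_i/2$, so distinct tuples have distinct sums.

If the tuples also differ at a lower index, the same argument shows $e\ne0$. Then $(**)$ shows that $|x-y|$ is not a mark. Hence $\mathrm iS_P$ is the Kronecker sum of the five matrices $\mathrm iS_{P_i}$, and its top eigenvalue is the sum of theirs.

We now combine the steps. The set in Step 3 lies in $[0,\sqrt N]$, so
$$\lambda_{j+2}+\lambda_{j+4}+\dots+\lambda_{j+10}\le\sqrt6\,\lambda_j+\mathsf{negl}.$$
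Since $\sqrt6/5<1/2$, some $j'\in(j,j+10]$ has $\lambda_{j'}\le\lambda_j/2+\mathsf{negl}$.

Start from the first $j$ with $W_j\ge N^{1/8}$, and repeat this $\Delta$ times. The scale grows by a factor of at most $2^{10\Delta^2}=N^{o(1)}$, so it stays below $N^{1/4}$. We end at an index $j$ with $\lambda_j\le2|T|/D+\mathsf{negl}$, which is negligible.

Every mark $t\in[\sqrt N,L/2]$ is a multiple of $W_{j+2}$. Steps 1 and 2, with $P=\{0,t\}$, now give $|J_t|=\|S_P\|\le\mathsf{negl}$. $\square$

### 5.3 Consequences

Theorem 4.1 and Lemmas 5.2 and 5.3 prove Theorem 1.2. We record two corollaries.

The first uses the following results of [BCD24, Sections 4, 6 and 7]. Assume functional encryption for polynomial-size circuits, perfectly sound non-interactive zero-knowledge proofs for $\mathsf{NP}$, and a function computable in time $2^{O(n)}$ with nondeterministic circuit complexity $2^{\Omega(n)}$. Then every efficiently computable leakage function of arity at most three has a secure polynomial-time scheme. The scheme is perfectly correct, and its $\mathsf{Eval}$ detects malformed ciphertexts. If $\mathsf{tfld}$ can be computed from the leakage, then $\mathsf{LEncThr}$ has a polynomial-time online learner making at most $d+4$ mistakes.

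**Corollary 5.4.** Under these assumptions, taken against polynomial-size circuits, the following holds for every constant $c$. There is a secure polynomial-time scheme that reveals distances within a factor $1+d^{-c}$, for which $\mathsf{LEncThr}$ is efficiently online learnable but not efficiently privately PAC learnable. The same separation holds with leakage $\mathsf{fld}$.

*Proof.* Use $\mathsf{FP}_b$ with $b=\lceil c\log d\rceil+1$, or with $b=1$. These rulers are rigid. They contain all powers of two, so their leakage determines $\mathsf{tfld}$. $\square$

**Corollary 5.5.** No rigid ruler has a statistically secure scheme, whatever the key length and encryption time.

*Proof.* For each string $c$ of at most the ciphertext length, let
$$h_c(c',\mathsf{params})=\mathbf 1[\mathsf{Eval}(\mathsf{params},c',c)<0].$$
If $c$ encrypts the threshold under a good key, then $h_c$ labels all honest examples correctly. Theorem 2.1 thus gives a private learner using $\mathrm{poly}(d)$ examples, contradicting Theorem 4.1. $\square$

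## 6 Constructing Schemes That Admit Private Learning

We now prove Theorem 1.3. Fix any function $M=d^{\omega(1)}$. The schemes below use public advice depending only on $d$, and we count real arithmetic operations and Gaussian draws at unit cost. Write $\langle c,c'\rangle=\sum_rc_r\overline{c'_r}$ and $\hat\kappa(\omega)=\sum_s\kappa(s)e^{-\mathrm i\omega s}$ for $\omega\in[-\pi,\pi]$.

### 6.1 From Kernels to Encryption

Call a finitely supported $\kappa:\mathbb Z\to\mathbb C$ a *kernel for $T$* if the following conditions hold.

1. $\kappa(-s)=\overline{\kappa(s)}$ and $1\le\kappa(0)=O(d)$.
2. The negative part of the real function $\hat\kappa$ has negligible integral.
3. $|\kappa(x-y)-\kappa(x'-y')|\le\mathsf{negl}$ whenever $x,y,x',y'\in[N]$ satisfy $\mathsf{dist}_T(x,y)=\mathsf{dist}_T(x',y')$.

Our ciphertexts are noisy random projections of the random Fourier features of Rahimi and Recht [RR07].

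**Lemma 6.1.** Let $\kappa$ be a kernel for $T$, and let $1/\mathrm{poly}(d)\le\gamma\le1$. There are algorithms $\mathsf{Gen}$ and $\mathsf{Enc}$, running in time $M\cdot\mathrm{poly}(d)$, that are statistically secure for $\mathsf{dist}_T$. Ciphertexts are complex vectors described by $\mathrm{poly}(d)$ bits. With probability $1-2^{-d}$ over the key, all ciphertexts $c,c'$ of all plaintexts $x,y$ satisfy
$$|\langle c,c'\rangle-\kappa(x-y)|\le\gamma.\tag{4}$$

*Proof.* Let $\hat\kappa_+$ be the positive part of $\hat\kappa$, and let $Z=\frac1{2\pi}\int\hat\kappa_+=O(d)$. Draw $\omega_1,\dots,\omega_M$ independently with density proportional to $\hat\kappa_+$, and put $K(s)=\frac ZM\sum_re^{\mathrm i\omega_rs}$.

By Fourier inversion, $\mathbb EK(s)$ is negligibly close to $\kappa(s)$. By Hoeffding's inequality and a union bound, some choice of frequencies satisfies
$$|K(s)-\kappa(s)|\le O(Z\sqrt{d/M})+\mathsf{negl}\qquad\text{for all }|s|<N.$$
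This error is negligible. Fix such a choice and let $v(x)=\sqrt{Z/M}\,(e^{\mathrm i\omega_rx})_{r\le M}$, so that $\langle v(x),v(y)\rangle=K(x-y)$.

*The scheme.* Let $R=\lceil CdZ^2/\gamma^2\rceil$ for a large constant $C$, and let $\eta=\gamma/(60\sqrt{Z+1})$. The key is an $R\times M$ matrix $\Gamma$ of independent circular complex Gaussians of variance $1/R$. The public parameters are empty.

To encrypt $x$, draw $e\in\mathbb C^R$ with independent circular Gaussian entries of variance $\eta^2/R$, and replace it by $0$ if $\|e\|>2\eta$. Output $\Gamma v(x)+e$, rounded to a fixed grid so that the vector moves by at most $\eta$.

*Accuracy.* The quantity $\langle\Gamma v(x),\Gamma v(y)\rangle$ has mean $K(x-y)$. It is an average of $R$ independent variables, each a product of two Gaussians of variance $Z$. By Bernstein's inequality, with probability $1-2^{-d}$ all $N^2$ of these averages are within $\gamma/2$ of their means.

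In that event $\|\Gamma v(x)\|\le\sqrt{Z+1}$. Noise and rounding then change each inner product by at most $6\eta\sqrt{Z+1}+9\eta^2\le\gamma/4$, which proves (4). It also bounds the ciphertext length, and on the exceptional keys we clip coordinates to the same range.

*Security.* The noise is replaced with probability $2^{-\Omega(R)}$ per message, while rounding and clipping are postprocessing. We may therefore ignore all three. The encryptions of $m_1,\dots,m_q$ then form $R$ independent copies of a circular Gaussian vector with covariance $\Sigma/R$, where
$$\Sigma=(K(m_i-m_j))_{i,j}+\eta^2I.$$

A matching sequence has a matrix $\Sigma'\succeq\eta^2I$ that is entrywise negligibly close to $\Sigma$. The eigenvalues $\xi_i$ of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$ satisfy $\sum_i\xi_i^2\le\eta^{-4}\|\Sigma-\Sigma'\|_F^2$, which is negligible for polynomial $q$. The relative entropy between the two ciphertext distributions is
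$$R\sum_i\big(\xi_i-\ln(1+\xi_i)\big)\le R\sum_i\xi_i^2.$$
Pinsker's inequality completes the proof. $\square$

### 6.2 Choosing the Kernel

Let $a=1/(40d)$. Our kernels have the form
$$\kappa(s)=\sum_{t>|s|}J_t+\mathrm ia\operatorname{sgn}(s)\mathbf 1[|s|<N],\qquad J_t\ge0.\tag{5}$$
The real part encodes the distance, and the imaginary part encodes the order.

**Lemma 6.2.**

(a) If $b=\omega(\log d)$, then $\mathsf{FP}_b$ has a kernel of the form (5).

(b) If $k=\omega(d)$ is polynomially bounded, then some $k$-spaced ruler $T$ has a kernel of the form (5) in which $J_t\ge1/(dk)$ for $t\in T$, and $J_t=0$ for all other $t<N$.

*Proof.* With $D_t(\omega)=\sum_{|s|<t}e^{-\mathrm i\omega s}$, we have
$$\hat\kappa(\omega)=\sum_tJ_tD_t(\omega)+2a\sum_{s=1}^{N-1}\sin(s\omega).$$
Let $\theta=(\log d)/d$, so that $N^\theta=d$. For an integer $N'\in[N,2N)$, define $\bar J_t=t^{-1-\theta}$ for $t\le N'$, and $\bar J_t=0$ beyond. These weights sum to $O(d)$.

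Fix $\omega\ne0$ and put $\ell=\min(N,\lfloor\pi/|\omega|\rfloor)$. Summation by parts and Fejér's identity give
$$\sum_t\bar J_tD_t(\omega)=\sum_t(\bar J_t-\bar J_{t+1})\frac{\sin^2(t\omega/2)}{\sin^2(\omega/2)}\ge\sum_{t\le\ell}\frac{\ell^{-\theta}}{2t^2}\cdot\frac{4t^2}{\pi^2}\ge\frac{\ell^{1-\theta}}5.$$
The sine term in $\hat\kappa$ has absolute value at most $2a\min(N,\pi/|\omega|)\le4a\ell\le\ell^{1-\theta}/10$. Hence
$$\hat\kappa(\omega)\ge\ell^{1-\theta}/10\qquad\text{when }J=\bar J.\tag{6}$$

For (a), take $N'=N$ and $J=\bar J$. If distances $0<s<s'$ round down to the same mark, then $|\kappa(s)-\kappa(s')|\le(s'-s)/s\le2^{1-b}$, which is negligible.

For (b), we sample a sparse $J$ with mean $\bar J$. Keep $J_t=\bar J_t$ for $t\le k$. Define $x_0=k+1$ and $x_{j+1}=x_j+\lceil x_j/k\rceil$. Use the cells $C_j=[x_j,x_{j+1})$ with $x_j\le N$, and let $N'$ be the largest integer they cover. The masses $\mu_j=\sum_{t\in C_j}\bar J_t$ satisfy
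$$1/(4dk)\le\mu_j\le2x_j^{-\theta}/k.$$

Draw independent fair bits $\chi_j$, and call $C_j$ *active* if $(\chi_j,\chi_{j+1})=(1,0)$. In each active cell, independently choose one $t$ with probability $\bar J_t/\mu_j$, and set $J_t=4\mu_j$. All remaining weights are zero.

Then $\mathbb EJ=\bar J$, the weights always sum to $O(d)$, and every nonzero weight is at least $1/(dk)$. Adjacent cells are never both active, so $T=\{t<N:J_t>0\}$ is $k$-spaced. Conditions 1 and 3 of a kernel hold by construction.

It remains to verify condition 2. The contribution of cell $j$ to $\hat\kappa(\omega)$ is at most
$$\beta_j=32x_j^{-\theta}\min(x_j,\ell)/k$$
in absolute value, because $|D_t(\omega)|\le\min(2t,\pi/|\omega|)$. Each interval $[2^i\ell,2^{i+1}\ell)$ contains at most $k$ of the $x_j$. Therefore
$$\sum_j\beta_j^2=O\!\left(\frac{\ell^{2-2\theta}}k\right)\left(\sum_{i<0}2^{(2-2\theta)i}+\sum_{i\ge0}2^{-2\theta i}\right)=O\!\left(\frac{\ell^{2-2\theta}}{k\theta}\right).$$

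The even cells are mutually independent, as are the odd cells. Applying Hoeffding's inequality to each family, and using (6) for the mean, gives
$$\Pr[\hat\kappa(\omega)<0]\le2e^{-\Omega(k\theta)}.$$

We always have $|\hat\kappa(\omega)|=O(d\ell)$, and $\int_{-\pi}^\pi\ell\,d\omega=O(d)$. So the expected integral of the negative part of $\hat\kappa$ is $O(d^2)e^{-\Omega(k\theta)}$. This is negligible because $k\theta=\omega(\log d)$. Fix an outcome whose integral is at most this expectation. $\square$

### 6.3 The Private Learner

Thresholds are known to embed as halfspaces with margin $1/\mathrm{poly}(d)$ [FSSS03]. Our ciphertexts give such an embedding while hiding everything beyond the leakage.

**Theorem 6.3.** In each case below, $\mathsf{LEncThr}$ has a polynomial-time $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate learner using $\tilde O(d^4/(\alpha\varepsilon))$ examples.

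(a) For polynomially bounded $k=\omega(d)$, this holds for some $k$-spaced ruler and some statistically secure scheme whose $\mathsf{Gen}$, $\mathsf{Enc}$ and $\mathsf{Dec}$ take time $M\cdot\mathrm{poly}(d)$.

(b) For $b=\omega(\log d)$, it holds for a secure scheme obtained from any secure scheme for $\mathsf{FP}_b$, at an additional cost of $M\cdot\mathrm{poly}(d)$ in $\mathsf{Gen}$ and $\mathsf{Enc}$.

*Proof.* For (a), apply Lemma 6.1 to the kernel of Lemma 6.2(b), with $\gamma=1/(3dk)\le a/3$. Distinct values of $\mathsf{dist}_T$ correspond to values of $\kappa$ at least $1/(dk)$ apart. So $\mathsf{Eval}$ rounds $\langle c,c'\rangle$ to the nearest of these $2|T|+1$ values. Decryption is a binary search, comparing against encryptions with zero noise.

For (b), apply Lemma 6.1 to the kernel of Lemma 6.2(a), with $\gamma=a/3$ and an independent key. Append the resulting vector to each ciphertext of the given scheme. The algorithms $\mathsf{Dec}$ and $\mathsf{Eval}$ ignore it.

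To prove security, first switch the appended vectors from one matching sequence to the other, which is a negligible statistical change. Then switch the original ciphertexts, with the appended vectors fixed as advice to the distinguisher.

In both cases, let $c^*$ be the vector from an encryption of the threshold $x^*$. By (4) and (5), every vector $c$ from an encryption of $x$ satisfies
$$\operatorname{Im}\langle c,c^*\rangle+a/2\ \begin{cases}\le-a/6&\text{if }x<x^*,\\\ge a/6&\text{if }x\ge x^*.\end{cases}$$
The left side is a linear function of $(\operatorname{Re}c,\operatorname{Im}c,1)$. Both this feature vector and the coefficient vector have norm $O(\sqrt d)$. After rescaling, the target is therefore a halfspace with margin $\Omega(1/d^2)$. The learner clips each rescaled example to the unit ball and applies Theorem 2.2. $\square$

## 7 Conclusion

Three questions remain.

- Can the scheme of Theorem 6.3(a) be made to run in polynomial time with computational security, and to reject malformed ciphertexts?
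- Where between $k=d/\log d$ and $k=d$ does the transition for general spaced rulers occur?
- Our privately learnable ruler is chosen at random. Does the explicit leakage $\lfloor k\log|x-y|\rfloor$, together with order, admit private learning for some polynomial $k$?
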